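# Inductive quantum learning with polynomially many samples

Claude

*Autonomous unpublished manuscript*

**Abstract.** A quantum learner may be called inductive because it extracts a classical rule from its training data, or because its test instances cannot signal to one another. The two notions agree in the limit of many tests, but the known bounds need a number of tests exponential in the number of qubits. We prove that they agree at polynomial scale. If a non-signalling learner with $q$ training qubits serves at least of order $q\ell^3/\epsilon^2$ test instances of $\ell$ qubits, then a classical hypothesis, learned from polynomially many training sets, reproduces its risk within $\epsilon$ on every source. Instances and labels may both be quantum. The threshold is optimal in $q$ and $\epsilon$, and a single training set does not suffice. The result follows from a characterization of the quantum-programmed observables that can be learned classically, and it yields uniform risk bounds.

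---

A trained classifier is useful because it can be used again. Classically this costs nothing, since data can be copied. A learner with quantum data has to choose. It can measure them and keep a classical rule, or it can let them interact coherently with each new instance and wear them out. How much the second option gains over the first is a basic question for a statistical theory of quantum learning.

Monràs, Sentís and Wittek [1] made this question precise. They call a protocol inductive when the answer to each test instance is independent of the other test instances. For $n$ tests, they showed that a *measure-first* protocol, which retains only a measurement outcome from training, attains the same risk up to $O(d_Ad_X^{11/6}d_Y^{1/3}n^{-1/6})$. Here $d_A$, $d_X$ and $d_Y$ are the dimensions of the training set, an instance and a label. They proposed this splitting as a foundation for sample complexity and risk bounds. However, $d_A$ is exponential in the number of training instances, and $d_X$ is exponential in the size of each.

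Later de Finetti theorems for channels and measurements converge as $n^{-1/2}$, still with prefactors polynomial in the dimensions [2–4]. Logarithmic prefactors are known for states tested by restricted measurements, and for boxes with classical inputs drawn from a fixed distribution [5–7]. Neither setting covers quantum instances from an unknown source. It has therefore remained possible that a non-signalling learner, serving any polynomial number of tests, needs exponentially fewer samples than every measure-first learner.

In this Letter we rule this out. Once the number of tests exceeds the size of the training set by a factor polynomial in the size of one instance, the learner can be replaced by a measure-first learner with polynomially more data. The proof identifies the only obstruction to such a replacement: a coherent exchange between the training and test registers in many orthogonal directions, as in the swap test.

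*Classical test instances.* Suppose first that only the training register is quantum. Each classical instance $x$ then specifies an observable $M_x$ on that register, and a classical hypothesis is a table of the values $\operatorname{tr}\rho M_x$. Aaronson showed that this table has a short approximate description [8], and that it can be learned from a number of copies of $\rho$ polylogarithmic in the dimensions [9]. This is shadow tomography [9–12], and it needs no non-signalling assumption.

For quantum instances the table becomes a matrix, and both statements fail. A swap test between a stored state $u\in\mathbb C^d$ and the instance measures $|u\rangle\langle u|$. Describing this observable in operator norm takes $\Omega(d)$ bits. The swap test uses up the stored state, and the question is whether every example of this kind must do the same.

*Quantum learning.* We use the framework of Ref. [1]. All spaces are finite dimensional, logarithms are natural, and $\|\cdot\|$ is the operator norm. The letters $c,C$ denote positive universal constants.

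**Definition 1.** A channel $\mathbb Q:AX_{1:n}\to Y_{1:n}$ is a *non-signalling learning protocol* if, for each $i$, the reduced output on $Y_i$ is obtained from the reduced input on $AX_i$ by a channel $\mathbb Q_i$. We write $\Lambda=\frac1n\sum_i\mathbb Q_i$ and $\Lambda_\rho=\Lambda(\rho\otimes\cdot)$.

A *source* is a state $\pi$ of an instance $X$ and its true label $Y'$. Fix a risk observable $S$ on $YY'$ with $\|S\|\le1$. The risk of a channel $\Phi:X\to Y$ is
$$\mathbf E_\pi[\Phi]=\operatorname{tr}S\,(\Phi\otimes\mathrm{id})(\pi).$$
The risk per test instance of $\mathbb Q$, trained on $\rho$, is then $\mathbf E_\pi[\Lambda_\rho]$. Let $q,\ell\ge1$ satisfy $d_A\le e^q$ and $d_Xd_{Y'}\le e^\ell$, and let $0<\epsilon,p\le1/2$.

**Theorem 1 (Main result).** *Let $\mathbb Q$ be non-signalling, with*
$$n\ge Cq\ell^3/\epsilon^2. \tag{1}$$
*There are channels $\Phi_g=\Lambda_{\rho_g}$, $g=1,\dots,N$, with $\ln N\le(q\ell/\epsilon)^C$, and a measurement on at most $(q\ell/\epsilon)^C\ln(1/p)$ copies of $A$, with the following property. For every training state $\rho$, with probability at least $1-p$ the outcome $g$ satisfies*
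$$\big|\mathbf E_\pi[\Phi_g]-\mathbf E_\pi[\Lambda_\rho]\big|\le\epsilon\quad\text{for every source }\pi .$$

When the training set is $\rho=\pi^{\otimes m}$, we can take $q=m\ell$, and further copies of $A$ are just further samples. A non-signalling learner that uses $m$ samples for $Cm\ell^4/\epsilon^2$ tests thus gives a measure-first learner that uses $\mathrm{poly}(m,\ell,1/\epsilon)$ samples for any number of tests.

**Corollary 1 (Uniform risk bound).** *Under condition (1), a measurement on at most $(q\ell/\epsilon)^C\ln(1/p)$ copies of an unknown source $\pi$ estimates $\mathbf E_\pi[\Lambda_\rho]$ within $\epsilon$, simultaneously for all $\rho$, with probability at least $1-p$.*

Both statements concern the observable $M=(\Lambda^*\otimes\mathrm{id})(S)$. Indeed,
$$\mathbf E_\pi[\Lambda_\rho]=\operatorname{tr}\pi M_\rho,\qquad M_\rho=\operatorname{tr}_A[(\rho\otimes1)M].$$
When discussing $M$ we write $X$ for the whole test system $XY'$. Let $N(M,\epsilon)$ be the least size of a subset of $\{M_\rho\}$ that approximates every $M_\rho$ within $\epsilon$ in operator norm.

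**Definition 2.** Let $A'$ and $X'$ be auxiliary systems on which $M$ acts trivially. For unit vectors $\psi\in AA'$ and $\xi\in XX'$, the *exchange operator* $T:AA'\to XX'$ is given by
$$\langle e|T|\chi\rangle=\langle\psi,e|M|\chi,\xi\rangle .$$
The *exchange dimension* $\mathrm{ex}(M,\delta)$ is the largest number of singular values greater than $\delta$ of any such $T$.

For the swap test, $T$ can be the identity on $\mathbb C^d$. The exchange dimension is a local quantity, defined near one product state at a time. Nevertheless it determines the size of the entire set $\{M_\rho\}$, up to polynomial factors in the logarithm and in the scale.

**Theorem 2.** *For every Hermitian $M$ on $AX$ with $\|M\|\le1$, $d_A\le e^q$ and $d_X\le e^\ell$,*
$$\frac{\mathrm{ex}(M,8\epsilon)-2}{3}\;\le\;\ln N(M,\epsilon)\;\le\;\left[\frac{q\ell}{\epsilon}\Big(1+\mathrm{ex}\big(M,\,c\epsilon/\sqrt{q\ell^3}\big)\Big)\right]^C .$$

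The non-signalling condition enters only through the next lemma.

**Lemma 1.** *Let $\{G_y\}_{y\in\{\pm1\}^n}$ be a POVM on $AX_{1:n}$ with $\|\sum_yy_iG_y-M_{AX_i}\|\le\gamma$ for all $i$. Then*
$$\mathrm{ex}(M,\,2/\sqrt n+\gamma)\le n+1 .$$

Finally, neither the threshold nor the additional training data can be dispensed with. Here, matching a risk means matching it for all $\rho$ and $\pi$, on average over the measurement outcome.

**Proposition 1.** *There are non-signalling binary classifiers with the following properties.*

*(a) For any $d\ge2$ and $m,r\ge1$, one has $d_A=d^m$, $d_X=d$ and $n=mr$. A measure-first protocol needs at least $2\epsilon d/m$ training registers to match its risk within $\epsilon=1/(16\sqrt r)$.*

*(b) For any prime $d>81$, one has $d_A=d$, $d_X=d(d+1)$ and $n=\lfloor\sqrt d/9\rfloor$. No measure-first protocol with one training register matches its risk within $1/6$.*

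In (a) we have $n=q/(256\epsilon^2\ln d)$, so the threshold (1) is optimal up to a factor $O(\ell^4)$. In (b) the number of tests is exponential in $q$ and $\ell$.

*Discussion.* The main work is the upper bound in Theorem 2. Suppose that the Gibbs states of the matrices $M_\rho$ were too numerous to be learned. From many copies of such a state, a recovery map produces slightly more copies, disturbs each only slightly, and reproduces the ensemble average exactly. It cannot create information, so the entropy of each copy rises. The energy and the partition function can be estimated from few copies, so they are preserved. By the Gibbs variational principle, part of the energy must now be stored in correlations between the training and test registers. Only the exchange operator can store enough of it.

For classical instances every exchange operator has Hilbert–Schmidt norm at most one, and Theorem 2 recovers a polynomial description length as in Ref. [8]. In general it gives a criterion. A family of observables admits measure-first simulation from polynomially many copies, at every inverse-polynomial accuracy, if and only if its exchange dimension is polynomial at every inverse-polynomial scale.

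For qubit classification, measuring first can be exactly optimal [13]. In the other direction, there are communication tasks in which quantum data are used up by the queries they answer [14]. Theorem 1 shows that, for non-signalling learners, every exponential saving in samples due to quantum memory is of this consumable kind. Lemma 1 also tolerates errors, so the theorem persists when the marginals in Definition 1 are only correct to $c\epsilon/\sqrt{q\ell^3}$ in diamond norm.

*Outlook.* Ref. [1] asked how a quantum learner could both choose a hypothesis and assess it. Corollary 1 does both from the same polynomial sample. Minimizing the estimated risk competes with the best training state $\rho$, even one designed with full knowledge of the source. This is the uniform estimate needed for structural risk minimization [15]. It complements the covering-number bounds available for classical inputs [16].

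Our results are information-theoretic, and the degree of the polynomial overhead is large. Its optimal value, the optimal power of $\ell$ in (1), and the computational cost of the training measurement remain open.

---

## Supplemental material: Proof of the main result

We write $H$ for entropy and $I$ for mutual information, and identify unit vectors with pure states. For an operator $O$ on $A$, its average over a specified set of copies is $\bar O$. Expectation and standard deviation in a state are $\langle\cdot\rangle$ and $\mathrm{sd}(\cdot)$. Implicit constants are universal. We use three known results.

**Theorem 3 (Universal recovery [17, 18]).** *For a state $\varrho_{ECD}$, the channel from the support of $\varrho_C$ to $CD$ given by*
$$\mathcal P(Z)=\int_{\mathbb R}\frac{\pi\,dt}{2(\cosh\pi t+1)}\;\varrho_{CD}^{\frac{1+it}2}\varrho_C^{-\frac{1+it}2}Z\,\varrho_C^{-\frac{1-it}2}\varrho_{CD}^{\frac{1-it}2}$$
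*satisfies $\mathcal P(\varrho_C)=\varrho_{CD}$. The squared fidelity between $\mathcal P(\varrho_{EC})$ and $\varrho_{ECD}$ is at least $e^{-I(E:D|C)}$. In particular, their trace-norm distance is at most $2\sqrt{I(E:D|C)}$.*

**Theorem 4 (Random purification [19, 20]).** *Let $X'\cong X$. For each $k$ there is a channel that maps $\tau^{\otimes k}$ to $\mathbb E_U\,\xi_U^{\otimes k}$ for every state $\tau$ on $X$. Here $|\xi_U\rangle=(\sqrt\tau\otimes U)\sum_x|xx\rangle$, and $U$ is Haar random.*

**Theorem 5 (Shadow tomography [11, 12]).** *The expectations of $m$ given Hermitian contractions in an unknown state can all be estimated within $\epsilon$, with probability $1-p$, from $O(\ln(2m)\ln(2m/p)/\epsilon^2)$ copies.*

At fixed $p$, the earlier bounds of Refs. [9, 10] would serve equally well.

Fix $M$ as in Theorem 2 and $\beta\ge1$, and put
$$Z_\rho=\operatorname{tr}e^{\beta M_\rho},\qquad \tau_\rho=e^{\beta M_\rho}/Z_\rho,\qquad E_\rho=\operatorname{tr}\tau_\rho M_\rho .$$
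Thus $H(\tau_\rho)=\ln Z_\rho-\beta E_\rho$. Let $B=XX'$ with $X'\cong X$. Given unit vectors $\psi\in A$ and $\xi\in B$, write
$$P=|\psi\rangle\langle\psi|,\quad Q=1-P,\quad P'=|\xi\rangle\langle\xi|,\quad Q'=1-P' .$$

Our first tool is an estimator of the partition function whose relative error is independent of the dimensions. On $a$ copies of $A$, define the ordered product
$$\hat Z=\operatorname{tr}_X\prod_{i=1}^a\Big(1+\frac\beta aM_{A_iX}\Big).$$

**Lemma 2 (Partition function).** *Let $a\ge16\beta^2$. For every state $\rho$,*
$$e^{-\beta^2/a}Z_\rho\le\operatorname{tr}\rho^{\otimes a}\hat Z\le Z_\rho .$$
*For every unit vector $\psi$ there is a decomposition $\hat Z=\sum_{J\subseteq[a]}\hat Z_J$, where $\hat Z_J$ acts on the copies in $J$ and*
$$P_i\hat Z_JP_i=0\quad(i\in J),\qquad\|\hat Z_J\|\le(4\beta/a)^{|J|}Z_\psi .$$
*Moreover, $\|\hat Z\|\le e^{4\beta}Z_\psi$ and $\|(\hat Z-Z_\psi)|\psi\rangle^{\otimes a}\|=O(\beta/\sqrt a)Z_\psi$.*

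The next lemma says that a small perturbation which preserves the energy and $\hat Z$ can hardly raise the entropy.

**Lemma 3 (Rigidity).** *Let $\mathrm{ex}(M,\delta)\le L$, let $0<\kappa_A,\kappa_B\le\kappa\le\beta^{-2}$, and let $a\ge16\kappa^{-4}$. For any $\psi,\xi$ there is a list $\mathcal O$ of at most $2L+4/\kappa$ Hermitian contractions on $A$ with the following property. Suppose that a state $\omega$ on $\mathrm{Sym}^a(A)\otimes B$ satisfies:*

*(a) it is supported where $\bar Q\le\kappa_A$, and $\langle Q'\rangle\le\kappa_B$;*

*(b) $\sum_{O\in\mathcal O}\mathrm{sd}(\bar O)\le\kappa^2$;*

*(c) $\langle M_{A_1X}\rangle\ge E_\psi-\kappa^2$ and $\operatorname{Re}\langle\hat Z\rangle\le(1+\kappa^2)Z_\psi$.*

*Then*
$$H(\omega_X)\le H(\tau_\psi)+4\beta\delta\sqrt{\kappa_A\kappa_B}+O(\beta^3\kappa^{3/2}).$$
*The same list serves when a unitary on $X'$ is applied to $\xi$.*

In contrast, every sufficiently large family admits a small perturbation which preserves its average and does raise the entropy. Call a family of states *separated* if their pairwise trace-norm distances are at least $1/4$. Set $c_1=10^{-4}$.

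**Lemma 4 (Cloning).** *Let $(\psi_\theta,\tau_\theta)_{\theta\in\Theta}$ be a finite family of unit vectors in $A$ and separated states on $X$. Assume $\tau_\theta\ge e^{-b}1$ with $b\ge1$, and let $h=\min_\theta H(\tau_\theta)$. Let $R,a',j$ be positive integers with*
$$j\ge C(b^2\ell^2R^3+qa'),\qquad\ln|\Theta|\ge C(Rj\ell)^2. \tag{2}$$
*For $\vartheta=(\theta,U)$, let $\xi_\vartheta$ be the purification of $\tau_\theta$ from Theorem 4. There are a distribution of $\vartheta$, an integer $K\ge j$, and states $\omega^\vartheta$ on $\mathrm{Sym}^{a'}(A)\otimes\mathrm{Sym}^K(B)$ such that:*

*(i) $\mathbb E\,\omega^\vartheta=\mathbb E\,\psi_\theta^{\otimes a'}\otimes\xi_\vartheta^{\otimes K}$.*

*(ii) On a single copy, $\mathbb E\langle Q\rangle\le12q/R$ and $\mathbb E\langle Q'\rangle\le12\ell/R$, where $Q,Q'$ refer to $\psi_\theta,\xi_\vartheta$.*

*(iii) Let $z$ be the outcome of any $\theta$-dependent projective measurement on the copies of $A$. With probability at least $0.9$ over $(\vartheta,z)$, the conditional state of one copy of $X$ has entropy at least $h+c_1/(2R)$.*

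The proofs of these lemmas are in the next section. Together they bound the number of Gibbs states. The conditioning step below is in the spirit of Ref. [6].

**Lemma 5 (Few Gibbs states).** *There is a universal $c_0>0$ such that, with $\delta=c_0/(\beta\sqrt{q\ell})$ and $L=\mathrm{ex}(M,\delta)$, every separated family of states $\tau_\rho$ has at most $\exp\big[(2(L+1)q\ell\beta)^C\big]$ members.*

*Proof.* Adjoining a purifying system to $A$ doubles $q$ and leaves the exchange dimension unchanged. We may therefore assume that each $\rho$ is a pure state $\psi_\theta$. For large constants $C_1,C_2$, set
$$R=\lceil C_1\beta^6(q+\ell)^3\rceil,\qquad\kappa_A=\frac{121q}R,\qquad\kappa_B=\frac{121\ell}R,\qquad\kappa=\kappa_A+\kappa_B,$$
$$r=2L+4R,\qquad a=\lceil C_2r^2R^4\rceil,\qquad a'=(r+2)a,\qquad b=2\beta+\ell .$$
Let $j$ be the least integer allowed by (2). These parameters meet the requirements of Lemmas 2 and 3, and the integers among them are polynomial in $L+1,q,\ell,\beta$.

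Divide the family into $O(\beta a)$ cells, within each of which $\ln Z_\psi$ and $E_\psi$ vary by at most $a^{-1/2}$. If the claimed bound fails, some cell $\Theta$ satisfies (2). On that cell $H(\tau_\theta)\le h+2\beta/\sqrt a$. Take the states $\omega^\vartheta$ of Lemma 4 and the lists $\mathcal O$ of Lemma 3. Each list depends only on $\theta$ and has at most $r$ entries.

Split the copies of $A$ into $r+2$ groups of size $a$. Keep the first group. Measure $Q$ on every copy in the second, and each $O\in\mathcal O$ on every copy in a group of its own. Denote the outcomes by $z$ and their empirical means by $m_Q$ and $m_O$. Let $\omega$ be the conditional state of the first group and of $B^K$. By (i),
$$\mathbb E_{\vartheta,z}\,\omega=\mathbb E\,\psi_\theta^{\otimes a}\otimes\xi_\vartheta^{\otimes K}. \tag{3}$$
Each of the following seven events has probability at least $0.9$.

1. $H(\omega_X)\ge h+c_1/(2R)$. This is (iii).
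2. $\langle Q'\rangle\le\kappa_B$. This follows from (ii) and Markov's inequality, which we also use in all the remaining items.
3. $m_Q\le120q/R$, again by (ii).
4. The subspace $\bar Q>m_Q+1/R$ has weight at most $10e^{-a/(2R^2)}$ in $\omega$. The outcomes of $Q$ on the first two groups are exchangeable. Hoeffding's bound for sampling without replacement [21] therefore bounds the expected weight by $e^{-a/(2R^2)}$.
5. $\sum_O\mathrm{sd}(\bar O)\le20r/\sqrt a$. By permutation invariance, $\mathbb E_z\langle(\bar O-m_O)^2\rangle=\frac2a\operatorname{tr}\omega^\vartheta(O_1^2-O_1O_2)\le4/a$.
6. $|\langle M_{A_1X_1}\rangle-E_{\psi_\theta}|=O(a^{-1/2})$. Let $\bar M$ be the average of $M$ over all $aK$ pairs of copies. Its variance in each product state in (3) is at most $1/a+1/K$. If $E_0$ is the energy of a fixed member of the cell, then (3) gives $\mathbb E\langle(\bar M-E_0)^2\rangle\le3/a$.
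7. $|\langle\hat Z\rangle-Z_{\psi_\theta}|=O(\beta/\sqrt a)Z_{\psi_\theta}$. Define $Z_0$ likewise. By (3) and Lemma 2, $\mathbb E\langle(\hat Z-Z_0)^\dagger(\hat Z-Z_0)\rangle=O(\beta^2/a)Z_0^2$.

Fix $(\vartheta,z)$ for which all seven hold. Discard all copies of $B$ but one, project onto $\bar Q\le\kappa_A$, and normalize. By items 3 and 4, the projection changes the state by $O(e^{-C_2r^2R^2/4})$ in trace norm. Since $\|\hat Z\|\le e^{4\beta}Z_{\psi_\theta}$, the new state satisfies (a)–(c) when $C_2$ is large. By Fannes' inequality, its entropy on $X$ is at least $h+c_1/(3R)$. Lemma 3 now gives
$$\frac{c_1}{3R}\le\frac{2\beta}{\sqrt a}+\frac{484c_0}R+O\Big(\frac1{\sqrt{C_1}\,R}\Big).$$
This is false when $c_0$ is small and $C_1,C_2$ are large. ∎

We pass from Gibbs states to the matrices themselves with the potential of the matrix multiplicative weights method [22].

*Proof of Theorem 2.* For the upper bound, put $\beta=16\ell/\epsilon$. For Hermitian $D$ on $X$, let $F(D)=\ln\operatorname{tr}e^{\beta D\otimes\sigma_z}$, where $\sigma_z$ acts on an extra qubit. Then
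$$\beta\|D\|\le F(D)\le\beta\|D\|+2\ell .$$
Given $\rho$, start from $W=0$. We update $W$ so as to decrease $F(D)$, where $D=M_\rho-W$, until $\|D\|\le\epsilon/2$. Initially $F\le2\beta$, so $\|D\|\le2$ and $\|W\|\le3$ throughout.

The state $\tau\propto e^{\beta D\otimes\sigma_z}$ is a Gibbs state, at inverse temperature $4\beta$, for the contraction
$$M^W=\tfrac14(M-1\otimes W)\otimes\sigma_z .$$
The term $1\otimes W$ changes an exchange operator by rank at most one, and $\sigma_z$ multiplies it by a unitary. Hence $\mathrm{ex}(M^W,\delta)\le\mathrm{ex}(M,\delta)+1$. For each $W$, fix a maximal separated family of these Gibbs states. By Lemma 5 its size is at most a number $N_0$ whose logarithm has the form of the claimed upper bound. Choose a member $\hat\tau$ with $\|\hat\tau-\tau\|_1\le1/4$.

Let $g=\operatorname{tr}_{\mathbb C^2}(\tau\sigma_z)$, define $\hat g$ likewise, and set $V=\operatorname{sign}\hat g$. If $\|D\|>\epsilon/2$, then
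$$\operatorname{tr}gD=\frac{F(D)-H(\tau)}\beta\ge\|D\|-\frac\epsilon8\ge\frac34\|D\| .$$
Thus $\|g\|_1\ge3/4$, $\|\hat g\|_1\ge1/2$ and $\operatorname{tr}gV\ge1/4$. The second derivative of $u\mapsto F(D-uV)$ is at most $\beta^2$. Replacing $W$ by $W+V/(4\beta)$ therefore lowers $F$ by at least $1/16-1/32=1/32$.

The process stops within $64\beta$ steps, and each step is determined by one of $N_0$ choices. So $(N_0+1)^{64\beta}$ balls of radius $\epsilon/2$ cover $\{M_\rho\}$. Picking one $M_\rho$ from each ball that meets this set proves the upper bound.

For the lower bound, let $L=\mathrm{ex}(M,8\epsilon)>2$. For some $\psi,\xi$ there is a subspace of $\psi^\perp$, of dimension $L-1$, on which $\|T\chi\|\ge8\epsilon\|\chi\|$. For a unit vector $\chi$ in it, put $\psi_w=(\psi+w\chi)/\sqrt2$. As operators on $X$,
$$\langle\psi|M|\chi\rangle=\frac12\sum_{w^4=1}\bar w\,M_{\psi_w}.$$
Label $\chi$ by four points of an optimal $\epsilon$-net that approximate the four $M_{\psi_w}$. Vectors with the same label satisfy $\|T(\chi-\chi')\|\le4\epsilon$, and hence $\|\chi-\chi'\|\le1/2$. Each label class thus lies in a cap $|\langle\chi_0|\chi\rangle|\ge7/8$, which has measure $(15/64)^{L-2}$. It follows that $N(M,\epsilon)^4\ge4^{L-2}$. ∎

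*Proof of Theorem 1 and Corollary 1.* Permute the test inputs of $\mathbb Q$ uniformly at random, and undo the permutation on the outputs. Every marginal of the resulting channel $\bar{\mathbb Q}$ equals $\Lambda$. Therefore
$$G_y=(\bar{\mathbb Q}^*\otimes\mathrm{id})\Big(\bigotimes_i\frac{1+y_iS_{Y_iY_i'}}2\Big)$$
is a POVM satisfying the hypothesis of Lemma 1 with $\gamma=0$. Fixing surplus inputs and ignoring their outputs gives such a POVM for every $n_0\le n$.

Choose $n_0=O(q\ell^3/\epsilon^2)$ so that $2/\sqrt{n_0}$ is at most the scale appearing in Theorem 2 at accuracy $\epsilon/5$. Lemma 1 and Theorem 2 then give an $\epsilon/5$-net $M_{\rho_1},\dots,M_{\rho_N}$ with $\ln N\le(q\ell/\epsilon)^C$.

For each pair $g,g'$, choose a unit vector $v$ attaining the norm of $M_{\rho_g}-M_{\rho_{g'}}$ as an expectation value. Each number $\langle v|M_\rho|v\rangle$ is the expectation in $\rho$ of a known contraction. Estimate all of them within $\epsilon/5$ by Theorem 5, and output the $g$ whose largest discrepancy from the estimates is smallest.

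A net point $g_*$ within $\epsilon/5$ of $M_\rho$ has discrepancy at most $2\epsilon/5$, so $g$ does too. The vector chosen for the pair $g,g_*$ shows that $\|M_{\rho_g}-M_{\rho_{g_*}}\|\le4\epsilon/5$. Hence $\|M_{\rho_g}-M_\rho\|\le\epsilon$, which proves the theorem. For the corollary, apply Theorem 5 to $\pi$ and the observables $M_{\rho_g}$. ∎

This argument turns any small net into a measure-first protocol. The criterion stated in the Discussion also needs the converse. Suppose that a measurement on $k$ copies outputs a Hermitian contraction whose mean is within $\epsilon$ of $M_\rho$ for every $\rho$. By the matrix Hoeffding inequality [23], averaging $O(\ell/\epsilon^2)$ runs estimates $M_\rho$ within $2\epsilon$ with probability $2/3$. This identifies a member of any subset of $\{M_\rho\}$ with pairwise distances above $4\epsilon$. The Holevo and Fano inequalities then give $\ln N(M,4\epsilon)=O(1+kq\ell/\epsilon^2)$.

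## Proofs of Lemmas 1–4 and Proposition 1

*Proof of Lemma 1.* Absorb the auxiliary systems into $A$ and $X$. Put $L=\lceil n/2\rceil$, and reduce to $m=2L-1\le n$ test systems. Let $s_1\ge\dots\ge s_L$ be the leading singular values of $Q'TQ$, with mean $\bar s$. Since $T-Q'TQ$ has rank at most two, it suffices to show $s_L\le2/\sqrt n+\gamma$. We may assume $s_L>0$. Let $\chi_l\perp\psi$ and $e_l\perp\xi$ be the corresponding singular vectors.

Call $A$ site $0$ and $X_i$ site $i$. On site $0$ write $|0\rangle=\psi$ and $|l\rangle=\chi_l$. On the other sites write $|0\rangle=\xi$ and $|l\rangle=e_l$. For a set $J$ of $L$ sites, let $|J\rangle$ carry the totally antisymmetric state of $|1\rangle,\dots,|L\rangle$ on the sites of $J$, taken in increasing order, and $|0\rangle$ elsewhere.

Identify these $\binom{2L}L$ orthonormal vectors with the occupation basis for $L$ fermions in modes $f_0,\dots,f_m$. Define $h_i=f_i^\dagger f_0+f_0^\dagger f_i$ on their span, and extend it by zero. Suppose that $0\in J$ and $i\notin J$, and let $J'=J\cup\{i\}\setminus\{0\}$. Then
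$$\langle J'|M_{AX_i}|J\rangle=(-1)^{|J\cap\{1,\dots,i-1\}|}\,\bar s=\bar s\,\langle J'|h_i|J\rangle .$$
Hence $\operatorname{tr}h_iM_{AX_i}=\bar s\|h_i\|_1$, where $\|h_i\|_1=2\binom{2L-2}{L-1}$.

For any signs $y$, the operator $\sum_iy_ih_i$ is $\sqrt m$ times a hopping term between two orthogonal modes. Its norm is thus $\sqrt m$, and
$$2m(\bar s-\gamma)\binom{2L-2}{L-1}\le\sum_y\operatorname{tr}\Big(G_y\sum_iy_ih_i\Big)\le\sqrt m\binom{2L}L .$$
This gives $s_L\le\bar s\le\gamma+\sqrt m/L\le\gamma+2/\sqrt n$. ∎

*Proof of Lemma 2.* We have $\operatorname{tr}\rho^{\otimes a}\hat Z=\operatorname{tr}(1+\beta M_\rho/a)^a$. The first claim follows from $x-x^2\le\ln(1+x)\le x$ for $|x|\le1/2$.

Put $G=1+\beta M_\psi/a$ and $D_i=M_{A_iX}-M_\psi$. Then $G\ge1/2$, $\|D_i\|\le2$ and $P_iD_iP_i=0$. Expand $\operatorname{tr}_X\prod_i(G+\beta D_i/a)$, and let $\hat Z_J$ be the term containing exactly the $D_i$ with $i\in J$. Relabel $J$ as $\{1,\dots,s\}$, with $s\ge1$. Then $\hat Z_J=(\beta/a)^sf(u)$ for some nonnegative $u_1,\dots,u_s$ with sum $a-s$, where
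$$f(z)=\operatorname{tr}_X\big[G^{z_1}D_1\cdots G^{z_s}D_s\big].$$

The $D_i$ act on distinct copies of $A$, so their matrix entries in a basis of $X$ commute for distinct $i$. This partial trace is therefore invariant under cyclic rotation of its factors. When $\operatorname{Re}z$ is a vertex of the simplex $\{x\ge0:\sum_ix_i=a-s\}$, a rotation gives $f(z)=\operatorname{tr}_X[G^{a-s}V]$ with $\|V\|\le2^s$. Hence
$$\|f(z)\|\le2^s\operatorname{tr}G^{a-s}\le4^sZ_\psi .$$
By the three-lines theorem, $\sup_y\|f(x+iy)\|$ is log-convex in $x$. The bound therefore holds on the whole simplex.

Summing over $J$ bounds $\|\hat Z\|$. The vectors $\hat Z_J|\psi\rangle^{\otimes a}$ are mutually orthogonal, since each lies in $\psi^\perp$ on the copies in $J$ and equals $\psi$ elsewhere. The nonempty sets $J$ contribute squared norm at most $[(1+16\beta^2/a^2)^a-1]Z_\psi^2=O(\beta^2/a)Z_\psi^2$. The empty term differs from $Z_\psi$ by at most $\beta^2Z_\psi/a$. ∎

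The next proof expands in the number of excitations, as in Bogoliubov theory [24].

*Proof of Lemma 3.* **Step 1: covariances.** For an operator $W$ on $AB$, let
$$\operatorname{Cov}W=\operatorname{tr}W(\omega_{A_1B}-\omega_{A_1}\otimes\omega_B).$$
Let $W$ be a Hermitian contraction. Expand its first tensor factor by
$$O=\langle\psi|O|\psi\rangle1+POQ+QOP+Q\big(O-\langle\psi|O|\psi\rangle1\big)Q,$$
and expand the second likewise around $\xi$. Terms containing an identity factor have zero covariance.

Both $\omega$ and $\omega_{A^a}\otimes\omega_B$ satisfy (a), and hence $\langle Q\otimes Q'\rangle=\langle\bar Q\otimes Q'\rangle\le\kappa^2$. A remaining term that uses the last summand has $Q\otimes Q'$ on one side, and $Q$ or $Q'$ on the other. By Cauchy–Schwarz its expectation is $O(\kappa^{3/2})$ in both states. We are left with
$$W^{\rm ex}=(P\otimes Q')W(Q\otimes P'),\qquad W^{\rm pair}=(P\otimes P')W(Q\otimes Q'),$$
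and their adjoints.

For a unit vector $\chi\perp\psi$, let $b=|\psi\rangle\langle\chi|$. In terms of occupation numbers on the symmetric subspace,
$$\bar b^\dagger\bar b=\frac{n_\chi(n_\psi+1)}{a^2}\le\frac{n_\chi}a,\qquad\bar b\,\bar b^\dagger=\frac{n_\psi(n_\chi+1)}{a^2}\le\frac{n_\chi+1}a. \tag{4}$$
Also, $|\operatorname{Cov}(O\otimes O')|\le\mathrm{sd}(\bar O)$ whenever $O$ is Hermitian and $\|O'\|\le1$.

The Schmidt decomposition gives $W^{\rm pair}=\sum_lt_l\,b_l\otimes|\xi\rangle\langle e_l|$. Here $b_l=|\psi\rangle\langle\chi_l|$, the families $\chi_l\perp\psi$ and $e_l\perp\xi$ are orthonormal, and $\sum_lt_l^2\le1$. At most $1/\kappa$ indices have $t_l>\sqrt\kappa$. Put the real and imaginary parts of those $b_l$ on the list. By (b), these terms contribute at most $\kappa^2$ to the covariance.

Let $V$ be the sum of the other terms, with $\bar b_l$ in place of $b_l$. Since $V=VQ'$, Eq. (4) gives, in both states,
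$$|\langle V\rangle|^2\le\langle VV^\dagger\rangle\langle Q'\rangle\le(\kappa\langle\bar Q\rangle+1/a)\,\kappa=O(\kappa^3).$$
We have shown that, after adding at most $2/\kappa$ entries to the list,
$$\operatorname{Cov}W=2\operatorname{Re}\operatorname{Cov}W^{\rm ex}+O(\kappa^{3/2}). \tag{5}$$

**Step 2: the energy.** Take $W=M$. The singular value decomposition of $Q'TQ$ gives $M^{\rm ex}=\sum_ls_l\,b_l\otimes|e_l\rangle\langle\xi|$, with new orthonormal families and $s_l\le1$. At most $L$ indices have $s_l>\delta$. Add the real and imaginary parts of those $b_l$ to the list. The averaged sum $V$ of the other terms satisfies $V=Q'V$. By (4), in both states,
$$|\langle V\rangle|^2\le\langle Q'\rangle\langle V^\dagger V\rangle\le\kappa_B\,\delta^2\kappa_A .$$
Write $\rho=\omega_{A_1}$. Combining this with (5) and (c), we obtain
$$\operatorname{tr}\omega_XM_\rho\ge E_\psi-4\delta\sqrt{\kappa_A\kappa_B}-O(\kappa^{3/2}). \tag{6}$$
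A unitary on $X'$ applied to $\xi$ rotates the vectors $e_l$ and leaves the $\chi_l$ unchanged.

**Step 3: the partition function.** We compare the expectations of $\hat Z_J$ in $\omega$ and in $\rho^{\otimes a}$. They agree for $|J|\le1$.

In both states, the product of $Q$ over any $s$ copies has expectation at most $\kappa^s$. For $i\in J$ we have $\hat Z_J=Q_i\hat Z_J+P_i\hat Z_JQ_i$. Expanding in every $i\in J$ and applying Cauchy–Schwarz gives
$$|\langle\hat Z_J\rangle|\le(2\sqrt\kappa)^{|J|}\|\hat Z_J\| .$$
So the terms with $|J|\ge3$ contribute at most $Z_\psi\sum_{s\ge3}(8\beta\sqrt\kappa)^s/s!=O(\beta^3\kappa^{3/2})Z_\psi$ to either expectation.

By symmetry, we may move all terms with $|J|=2$ onto the same two copies. Let $W$ be the Hermitian part of their sum, so that $\|W\|\le8\beta^2Z_\psi$. In an eigenbasis of $G$, with eigenvalues $g_x>0$, each term is a positive multiple of
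$$\operatorname{tr}_X[G^uD_1G^vD_2]=\sum_{x,y}g_x^ug_y^v\,D_{xy}\otimes D_{xy}^\dagger .$$
Thus $W=\sum_\alpha O_\alpha\otimes O_\alpha^\dagger$ for some operators $O_\alpha$.

Apply Step 1 to $W/(8\beta^2Z_\psi)$, with the last copy of $A$ in the role of $B$ and $\xi=\psi$. On the other $a-1$ copies we have $\bar Q\le2\kappa$, and each standard deviation changes by at most $2/a$. So (5) holds again, at the cost of $2/\kappa$ further list entries.

The exchange term now has a favourable sign. Put $v_\alpha=QO_\alpha^\dagger\psi$ and $V=\sum_\alpha|v_\alpha\rangle\langle v_\alpha|$. Then $W^{\rm ex}=(P\otimes V)\,\mathrm{SWAP}$ and $0\le V\le\|W\|Q$. Since $\omega$ is supported on the symmetric subspace,
$$\langle W^{\rm ex}\rangle=\langle P\otimes V\rangle\ge\operatorname{tr}\rho V-\|W\|\kappa^2 .$$
In the product state,
$$\operatorname{tr}\rho^{\otimes2}W^{\rm ex}=\sum_\alpha|\langle v_\alpha|\rho|\psi\rangle|^2\le\operatorname{tr}\rho V .$$
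Therefore $\operatorname{Cov}W\ge-O(\beta^2\kappa^{3/2})Z_\psi$. Collecting all $J$ gives
$$\operatorname{tr}\rho^{\otimes a}\hat Z\le\operatorname{Re}\langle\hat Z\rangle+O(\beta^3\kappa^{3/2})Z_\psi .$$
By (c) and Lemma 2,
$$\ln Z_\rho\le\ln Z_\psi+O(\beta^3\kappa^{3/2}). \tag{7}$$
The claim follows by inserting (6) and (7) into the Gibbs variational inequality $H(\omega_X)\le\ln Z_\rho-\beta\operatorname{tr}\omega_XM_\rho$. ∎

The use of recovery maps to produce further copies goes back to Refs. [25, 26]. The variance bound in Step 2 below is of the type studied in Ref. [27].

*Proof of Lemma 4.* **Step 1: a prior that cannot be learned.** Put $K_*=Rj$ and $\lambda=c_1/(K_*\ell)$. For a distribution $\nu$ on $\Theta$, let $\sigma_k=\mathbb E_\nu\tau_\theta^{\otimes k}$ and $s_k=H(\sigma_k)$. Choose $\nu$ to maximize $\lambda H(\nu)-s_{K_*}$.

Let $V$ be any classical random variable generated from $\theta$. Comparing $\nu$ with its posteriors given $V$, and averaging, yields
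$$I(V:X^{K_*})\le\lambda\,I(V:\Theta). \tag{8}$$
Comparing with the uniform distribution yields $H(\nu)\ge\ln|\Theta|-K_*\ell/\lambda$. By (2) this exceeds $\ln2+\frac12\ln|\Theta|$, so no point has mass above $1/2$. At most one $\tau_\theta$ lies at distance less than $1/8$ from $\sigma_1$. Hence $\mathbb E\|\tau_\theta-\sigma_1\|_1\ge1/16$.

Fix $k<K_*$, let $X_0$ be a further copy, and put $I=I(X_0:\Theta|X^k)$. Apply Theorem 3 to recover $\Theta$ from $X^k$, and read out the recovered register. This is a measurement of $X^k$ whose outcome $V$ makes the state of $VX_0$ close to that of $\Theta X_0$, within $2\sqrt I$. By Holevo's bound $I(V:\Theta)\le k\ell$, so (8) gives $I(V:X_0)\le c_1$. Pinsker's inequality and the triangle inequality imply $1/16\le4\sqrt I+\sqrt{2c_1}$. Thus $I\ge c_1$, and
$$s_{k+1}-s_k=I+\mathbb E\,H(\tau_\theta)\ge h+c_1 . \tag{9}$$

**Step 2: the averaged states are nearly flat.** We have $e^{-b}\sigma_{k-1}\otimes1\le\sigma_k\le\sigma_{k-1}\otimes1$. By operator monotonicity, for each site $i$ the operator $\ln\sigma_k$ is within $b$ of one that acts trivially on that site.

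Fix $\theta$. The maps $\mathcal E_i(O)=\operatorname{tr}_i(\tau_{\theta,i}O)\otimes1_i$ are commuting orthogonal projections for the inner product $\operatorname{tr}\tau_\theta^{\otimes k}O^\dagger O'$. Since $1-\prod_i\mathcal E_i\le\sum_i(1-\mathcal E_i)$, the variance of $\ln\sigma_k$ in $\tau_\theta^{\otimes k}$ is at most $kb^2$.

The means $\mu_\theta=-\operatorname{tr}\tau_\theta^{\otimes k}\ln\sigma_k$ average to $s_k$. Apply (8) and Pinsker's inequality to the sign $V\in\{\pm1\}$ of $\mu_\theta-s_k$. As $\|\ln\sigma_k\|\le kb$, we get, for $k\le K_*$,
$$\mathbb E|\mu_\theta-s_k|\le kb\sqrt{2\lambda}\le b\sqrt{K_*}.$$
Set
$$\Delta=c_1j/20,\qquad\eta=2b\sqrt{K_*}/\Delta+e^{-\Delta}=O\big(b\sqrt{R/j}\big).$$
By Markov's inequality, the eigenvalues of $\sigma_k$ outside $[e^{-s_k-\Delta},e^{-s_k+\Delta}]$ have total weight at most $\eta$. So do the eigenvalues of $\tau_\theta^{\otimes k}$ above $e^{-kh+\Delta}$. By (2), we also have $qa'\le\Delta$.

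**Step 3: the cloner.** Draw $\theta$ from $\nu$ and, independently, $U$ from the Haar measure. Consider the averaged state of copies of $\psi_\theta$ and $\xi_\vartheta$, including two reference copies $A_0$ and $B_0$. By the chain rule,
$$\sum_{t=0}^{R-1}I(A_0:B^j|A^{a'}B^{tj})\le2q,\qquad\sum_{t=0}^{R-1}I(B_0:B^j|A^{a'}B^{tj})\le4\ell .$$
For some $t$, the two terms are at most $6q/R$ and $6\ell/R$ respectively. Put $k=tj$ and $K=k+j\le K_*$. Let $\mathcal P:A^{a'}B^k\to A^{a'}B^K$ be the map of Theorem 3, which is the same for both references. Extend it to a channel on the whole input space, and define
$$\omega^\vartheta=\mathcal P\big(\psi_\theta^{\otimes a'}\otimes\xi_\vartheta^{\otimes k}\big).$$
Property (i) and the symmetric support follow from the formula for $\mathcal P$.

The exact averaged state passes the swap test between $A_0$ and $A_1$ with certainty. By the fidelity bound, the recovered state $\mathbb E\,\psi_\theta\otimes\omega^\vartheta$ fails it with probability at most $6q/R$. This probability equals $\frac12\mathbb E\langle Q\rangle$. The same argument for $B_0$ and $B_1$ proves (ii).

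The averaged states are invariant under a common unitary on all copies of $X'$, so $\mathcal P$ is covariant under these unitaries on the relevant support. The marginal of $\omega^\vartheta$ on $A^{a'}X^K$ is therefore independent of $U$. By Theorem 4, there is a single channel $\mathcal N$ with
$$\omega^\vartheta_{X^K}=\mathcal N(\zeta_\theta),\qquad\zeta_\theta=\psi_\theta^{\otimes a'}\otimes\tau_\theta^{\otimes k}.$$
Writing $\bar\zeta=\mathbb E\,\zeta_\theta$, we have $\mathcal N(\bar\zeta)=\sigma_K$.

**Step 4: the entropy rises.** We claim that any projectors $\Gamma_\theta$ on $X^K$ of rank at most $e^{Kh+12\Delta}$ satisfy
$$\mathbb E\operatorname{tr}\Gamma_\theta\,\mathcal N(\zeta_\theta)=O(\eta). \tag{10}$$
Let $\Pi$ project onto the eigenvalues of $\sigma_K$ that are at most $e^{-s_K+\Delta}$. Then $\operatorname{tr}\sigma_K(1-\Pi)\le\eta$.

Let $\Pi'$ project onto the eigenvalues of $\bar\zeta$ that are at least $e^{-s_k-3\Delta}$. By Step 2, $\bar\zeta$ has weight at least $1-\eta$ on a subspace of dimension at most $e^{qa'+s_k+\Delta}\le e^{s_k+2\Delta}$. Hence $\operatorname{tr}\bar\zeta(1-\Pi')\le\eta+e^{-\Delta}$.

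Put $F_\theta=\mathcal N^*(\Pi\Gamma_\theta\Pi)$. For any $0\le F\le1$ and any projector $\Pi$, we have $F\le2\Pi F\Pi+2(1-\Pi)$. Using this twice bounds the left side of (10) by $4\,\mathbb E\operatorname{tr}\Pi'F_\theta\Pi'\zeta_\theta+O(\eta)$. Moreover,
$$\begin{aligned}
\operatorname{tr}\Pi'F_\theta\Pi'\zeta_\theta
&\le\eta+e^{-kh+\Delta}\operatorname{tr}\Pi'F_\theta\\
&\le\eta+e^{-kh+s_k+4\Delta}\operatorname{tr}\bar\zeta F_\theta\\
&=\eta+e^{-kh+s_k+4\Delta}\operatorname{tr}\Pi\sigma_K\Pi\,\Gamma_\theta\\
&\le\eta+e^{jh+s_k-s_K+17\Delta}.
\end{aligned}$$
By (9), $s_K-s_k\ge jh+20\Delta$. This proves (10).

Call $(\theta,z)$ bad if the entropy bound in (iii) fails. By symmetry and subadditivity, the conditional state of $X^K$ then has entropy at most $Kh+10\Delta$. Consider its eigenvalues of size at least $e^{-Kh-11\Delta}$. There are at most $e^{Kh+11\Delta}$ of them. By Markov's inequality, their total weight is at least
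$$\frac\Delta{Kh+11\Delta}=\Omega\Big(\frac1{R\ell}\Big).$$
Let $\Gamma_\theta$ project onto the span of these eigenspaces over all bad $z$. There are at most $e^{qa'}\le e^\Delta$ outcomes, so (10) applies. The probability of a bad pair is therefore $O(R\ell\eta)$, which is at most $0.1$ by (2). ∎

*Proof of Proposition 1.* In both examples the labels are $\pm1$ with equal probability, and the risk is the probability of error.

(a) The training state is $u^{\otimes m}$ for a unit vector $u\in\mathbb C^d$. An instance is $u$ when its label is $+1$, and $1/d$ otherwise. Assign $r$ tests to each training copy. Let $F_i$ swap that copy with the $i$th of its tests, and measure
$$G_y=2^{-r-1}\Big(1+r^{-1/2}\sum_iy_iF_i\Big)^2,\qquad y\in\{\pm1\}^r .$$
This is a POVM with $\sum_yy_iG_y=F_i/\sqrt r$, so the protocol is non-signalling. Its error probability is
$$\frac12-\frac{1-1/d}{4\sqrt r}\le\frac12-2\epsilon .$$
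Now let $u$ be Haar random, and measure $k$ copies of it. The symmetric projector on $k+1$ copies is proportional to $1+\sum_{i\le k}\mathrm{SWAP}_{i,k+1}$ times the one on $k$ copies. Hence the posterior mean of $u$, given any outcome, is $(1+k\varrho)/(d+k)$ for some state $\varrho$. This is within $2k/d$ of $1/d$ in trace norm, so the average error is at least $\frac12-k/(2d)$. Matching within $\epsilon$ requires $k\ge2\epsilon d$.

(b) Let $\psi_x$ be the $d(d+1)$ vectors of a complete set of mutually unbiased bases. The training state is $\psi_\theta$, with $\theta$ uniform. An instance is a classical index $x$, equal to $\theta$ when its label is $+1$, and independent and uniform otherwise.

Any $n\le\sqrt d/9$ distinct vectors have a Gram matrix of norm at most $10/9$. The effects $0.9|\psi_x\rangle\langle\psi_x|$, for the distinct indices among the tests, therefore extend to a POVM. Measure it, and answer $+1$ exactly on the tests equal to the outcome. This protocol is non-signalling, with error $\frac12(0.1+0.9/d)<0.06$.

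A measure-first protocol may be assumed to use rank-one effects. After an outcome in the direction $v$, the posterior density of $\theta$ relative to the uniform distribution is $f(\theta)=d|\langle v|\psi_\theta\rangle|^2$. The vectors form a 2-design, so $\mathbb Ef=1$ and $\mathbb Ef^2\le2$. The total variation distance between the two classes of instances is then $\frac12\mathbb E|f-1|\le\frac12$. The error is at least $1/4$. ∎
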